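# How Close Can Digital Representatives Come to Direct Participation? The Exact Limit of Deterministic Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the digital representative game of Chen, Huang and Luo, each team member pays to move a generative AI (GenAI) proxy from a common prior toward her own preference, and the proxies' outputs are averaged. We determine how much can be gained by replacing the average with any deterministic, payment-free rule. Let $n$ members have preferences within distance 1 of the prior, and judge a rule by the largest distance between a pure equilibrium decision and the mean preference. When the rule may depend on the communication costs, the infimum of this distance is exactly $\gamma_n=\max_{0\le j\le n} \frac{j(n-j)}{n(2n-j)}$. This equals $1/6$ for two members and tends to $3-2\sqrt2$. It is the same in every dimension and for all smooth convex costs of the model with positive initial slope, so better GenAI does not lower it. In one dimension, an explicit rule based on cube roots has a unique equilibrium and bounded total communication cost. It approaches the limit as the team grows with the cost function fixed.

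## 1 Introduction

A team can let GenAI representatives decide on its behalf, but each representative knows only what its member chooses to tell it. Chen, Huang and Luo [1] modeled this choice for two members whose representatives' outputs are averaged. They showed that aligned members withhold information, so the decision generally misses the mean preference that direct participation would select. They named other aggregation rules, broader team settings and remedies for withholding as directions for further work.

The error could come from the average, from the cost of communication, or from delegation itself. To separate these causes, we ask:

**Key Question 1.** *How close to the mean can any deterministic rule keep its equilibrium decisions?*

We find the exact answer for pure equilibria. It is positive and does not depend on the quality of the GenAI. The obstacle is that a silent member may agree either with the prior or with the decision.

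Our matching construction is discontinuous and uses the entire cost function. This raises a second question:

**Key Question 2.** *Can a simple rule reach the same limit?*

For large teams in one dimension, it can. The rule averages the cube roots of the scaled outputs and applies a fixed increasing function.

Direct participation also has a cost, which leads to the last question:

**Key Question 3.** *How expensive must direct participation be before representatives are guaranteed to do at least as well?*

Our contributions are as follows. All concern deterministic rules without payments, a common prior, and preferences within distance 1 of that prior.

- **An Exact Limit on Aggregation.** For every team size, dimension and profile of known cost functions, the infimum of the worst pure-equilibrium error is $\gamma_n$ (Theorems 1 and 2).
- **An Asymptotically Optimal Cube-Root Rule.** In one dimension with a fixed cost function, this rule's worst-case error tends to $3-2\sqrt2\approx0.1716$, while that of averaging is eventually at least 1. The guarantee extends to independent private preferences. The rule needs one cost parameter per member. For even $n$, a bounded rule with no knowledge of the individual costs cannot guarantee less than $1/2$ (Theorem 3, Propositions 4 and 5).
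- **A Sharp Break-Even Cost.** For $n\ge6$, some rule matches or beats direct participation in every pure equilibrium if the manual cost per member exceeds $\gamma_n^2$. No rule does if it is below $\gamma_n^2$ (Theorem 6).

Section 2 discusses earlier work and Section 3 defines the game. Section 4 states the bounds, Section 5 compares them with direct participation, and Section 6 evaluates them. Section 7 concludes. All proofs are in the appendices.

## 2 Related Work

**Digital Representatives.** Castro, Gao and Martin [2] modeled one user who trades fidelity against communication effort. Chen et al. [1] turned this into a two-member game and characterized its equilibria under averaging. *We keep their model of communication and optimize over the rule. We know of no earlier bound covering all rules in this game.*

**Strategic Averaging.** Renault and Trannoy [3] bounded the discrepancy between the average vote and the average taste. Li et al. [4] characterized equilibria of affine rules. Caragiannis, Christodoulou and Protopapas [5] showed that the optimal worst-case distance from the mean for truthful rules on an interval is a quarter of its length, which is $1/2$ on $[-1,1]$. *Reports in these models are free and can be exaggerated. A representative's output is costly and can only understate, and we show that this lowers the limit to about $0.17$.*

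**Implementation with Evidence.** Our lower bound moves members onto an equilibrium decision, an instance of Maskin's monotonicity argument [6]. Kartik and Tercieux [7] extended monotonicity to costly evidence, and Banerjee, Chen and Sun [8] gave direct mechanisms that use transfers. Our general construction borrows three standard devices: a bad outcome [9], message sets without best replies (criticized by Jackson [10]), and single crossing [11]. *That literature asks whether a given target is implementable. We find the distance from the mean to the best implementable target.*

**Costly Voting.** Osborne, Rosenthal and Turner [12] showed that moderates stay away from costly meetings. Quadratic voting [13] and quadratic funding [14] elicit intensity through square roots of expenditure, and they inspired our simple rule. *Here the price of a unit of output depends on the member's own preference, which leads to cube roots.*

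## 3 System Model

An example shows the difficulty. Put the prior at $0$, Alice's preference at $1$ and Bob's at $0$. Suppose a rule produces the equilibrium decision $y$, with Bob silent. If Bob's preference were $y$, he would still be content to stay silent, and Alice would face the same choices. The mean preference is $1/2$ in the first case and $(1+y)/2$ in the second. The best compromise, $y=2/3$, misses both by $1/6$.

**Member Preferences.** There are $n\ge2$ members. We place the prior at the origin and scale distances so that each preference $d_i$ lies in the closed Euclidean unit ball $B\subset\mathbb R^D$. Write $\bar d=\frac1n\sum_i d_i$. As in [1], members know one another's preferences, except in Proposition 4.

**GenAI as Digital Representatives.** Member $i$ chooses a weight $\lambda_i\in[0,1)$ at cost $k_i(\lambda_i)$, and her representative outputs $x_i=\lambda_id_i$. This is the expected output used in [1], and $k_i$ corresponds to $c\circ\lambda^{-1}$ there. She is *silent* if $\lambda_i=0$.

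Throughout, a *cost function* is convex and continuously differentiable on $[0,1)$, with
$$k_i(0)=0,\qquad p_i:=k_i'(0)>0,\qquad \lim_{\lambda\to1}k_i(\lambda)=\infty .$$
The number $p_i$ is the *trigger price* of [1].

**Team Decision Formation.** A *rule* is any function $g:B^n\to\mathbb R^D$, and the decision is $y=g(x_1,\dots,x_n)$. Unless stated otherwise, $g$ may be chosen with knowledge of the cost functions.

**Definition 1 (Digital Representative Game under a Rule).** The members choose their weights simultaneously, and member $i$ minimizes
$$L_i=|d_i-y|^2+k_i(\lambda_i).$$

The game of [1] has $n=2$, $D=1$ and $g(x)=(x_1+x_2)/2$.

**Definition 2 (Gap).** The *gap* of $g$ is the supremum of $|y-\bar d|$ over all $d\in B^n$ and all pure Nash equilibria at $d$. It is infinite if some $d$ has no pure equilibrium.

## 4 Game-Theoretical Analysis

Define
$$\gamma_n=\max_{q\in\{0,\frac1n,\dots,1\}}\frac{q(1-q)}{2-q},\qquad \gamma=3-2\sqrt2 .$$
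The fraction equals $\gamma-(2-\sqrt2-q)^2/(2-q)$, and it is at least $1/6$ on $[\frac12,\frac23]$. Hence $\gamma_2=1/6$ and
$$\max\{1/6,\ \gamma-1/(4n^2)\}\le\gamma_n\le\gamma .$$

### 4.1 The Exact Limit

**Theorem 1 (Lower Bound).** *For all $n\ge2$, $D\ge1$ and cost functions, every rule has gap at least $\gamma_n$.*

The proof is in Appendix A.1. It applies the example of Section 3 to a fraction $q$ of the team.

One might expect a larger bound when communication is expensive, since all outputs then lie near the prior. One might also expect a larger bound in higher dimensions. Neither occurs.

**Theorem 2 (Matching Upper Bound).** *For all $n\ge2$, $D\ge1$, cost functions and $\varepsilon>0$, some rule has gap at most $\gamma_n+\varepsilon$. If $n\ge6$, the rule can also be chosen so that $\sum_ik_i(\lambda_i)\le\varepsilon$ in every pure equilibrium.*

The proof is in Appendix B. A tiny output already shows the direction of a preference, and willingness to pay for a small change in the decision tests its length. The rule is discontinuous, uses decisions outside $B$ off equilibrium, and controls only pure equilibria. Its purpose is to show that Theorem 1 is exact.

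### 4.2 The Cube-Root Rule

Let $D=1$ and $\rho=2^{1/4}$. Set
$$c_1=(2-\sqrt2)(2-\rho)\approx0.47495,\qquad c_2=(2-\sqrt2)(\rho-1)\approx0.1108,\qquad K=\frac1{\rho^3\gamma^2}\approx20.2 .$$

**Definition 3 (Cube-Root Rule).** Give member $i$ the signed score $v_i=\sqrt[3]{\tfrac32Knp_ix_i}$, and let $s=\frac1n\sum_iv_i$. The decision is
$$y=G(s):=c_1s+c_2s|s| .$$

Let $\bar\lambda_i$ be the unique solution of $\lambda k_i'(\lambda)=9/n$, and put
$$\varepsilon_n=\max_i\Big(1-\sqrt{p_i/k_i'(\bar\lambda_i)}\Big).$$

**Theorem 3 (Equilibrium of the Cube-Root Rule).** *Let $D=1$. For all $n\ge2$, cost functions and preferences:*

1. *The game has exactly one Nash equilibrium, even among mixed strategies, and it is pure.*
2. *Each member's equilibrium communication cost is at most $9/n$.*
3. *The equilibrium decision satisfies $|y-\bar d|\le\gamma+\varepsilon_n$.*

The proof is in Appendix C.1. If the members share a fixed cost function, then $\bar\lambda_i\to0$ and $\varepsilon_n\to0$. The gap therefore tends to the optimal value $\gamma$.

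The exponent has a simple explanation. When $0\le y<1$, cube roots make a nonzero score nearly proportional to the signed geometric mean of $d_i-y$ and $d_i(1-y)$. The average score then bounds $\bar d$ from both sides.

**Proposition 4 (Private Preferences).** *Let $D=1$ and fix a common cost function. Suppose the $d_i$ are independent and privately observed, with distributions on $[-1,1]$ known to the members. Under the cube-root rule a Bayes–Nash equilibrium exists, and every such equilibrium satisfies*
$$\big(\mathbb E|y-\bar d|^2\big)^{1/2}\le\gamma+o(1)\qquad(n\to\infty),$$
*uniformly over the distributions.*

The proof is in Appendix C.2. The rule does not use the distributions. It does use the trigger prices, and some knowledge of costs is necessary.

**Proposition 5 (Unknown Costs).** *Let $D=1$ and let $n$ be even. For every bounded rule $g$ and every $\varepsilon>0$, there are cost functions $k_1,\dots,k_n$, possibly unequal, under which $g$ has gap at least $1/2-\varepsilon$.*

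The proof is in Appendix A.2.

## 5 Equilibrium Outcomes of Digital Representatives

### 5.1 Baseline

Following [1], direct participation selects $\bar d$ and costs each member $C$. Its team loss is $L_T^B=\sum_i|d_i-\bar d|^2+nC$. With representatives, the team loss $L_T=\sum_iL_i$ satisfies
$$L_T-L_T^B=n|y-\bar d|^2+\sum_ik_i(\lambda_i)-nC.\tag{1}$$
Call a rule *safe* if every preference profile has a pure equilibrium and every pure equilibrium has $L_T\le L_T^B$.

### 5.2 Outcome Comparison

**Theorem 6 (Break-Even Cost).** *Fix any cost functions.*

1. *If $C<\gamma_n^2$, no rule is safe.*
2. *If $n\ge6$ and $C>\gamma_n^2$, some rule is safe.*
3. *If $D=1$ and $C\ge(\gamma+\varepsilon_n)^2+9/n$, the cube-root rule is safe.*
4. *Averaging has gap above $1/4$ when $n=2$, and gap at least $1$ when $np_i\ge2$ for all $i$. In these cases it is safe only if $C>1/16$ and $C\ge1$, respectively.*

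The proof is in Appendix D. Chen et al. [1] observed that more capable GenAI widens the range of teams that benefit from delegation. Part 1 limits this effect. For two members with $C<1/36$, no combination of GenAI and deterministic rule is safe. In large teams, on the other hand, changing the rule lowers the break-even cost from at least $1$ to about $0.029$.

## 6 Numerical Results

We evaluate the bounds for $D=1$ and the cost $k(\lambda)=-\ln(1-\lambda)$ used in [1]. Here $p_i=1$ and $\varepsilon_n=1-\sqrt{n/(n+9)}$. The entries are rounded values of the proved formulas.

| Team size $n$ | Gap of any rule | Gap of the cube-root rule | Gap of averaging |
|---|---|---|---|
| 10 | $\ge0.1714$ | $\le0.4461$ | $\ge1$ |
| 100 | $\ge0.1715$ | $\le0.2138$ | $\ge1$ |
| 1,000 | $\ge0.1715$ | $\le0.1761$ | $\ge1$ |
| 10,000 | $\ge0.1715$ | $\le0.1721$ | $\ge1$ |

**Observation 1.** With this cost and 1,000 members, the gap of the cube-root rule is within 3% of the best possible.

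## 7 Conclusion

Deterministic aggregation can bring digital representatives arbitrarily close to a worst-case error of $\gamma_n$, and no further. The limit comes from the ambiguity of silence and does not depend on the cost of communication or the dimension. Going below it requires a change of setting, such as payments, randomization or different priors for different members. We do not know whether a continuous rule with a unique equilibrium reaches the limit in small teams or in higher dimensions.

## Appendix A. Lower Bounds

### A.1 Proof of Theorem 1

Suppose $g$ has finite gap $\Gamma$. Let $q\in(0,1)$ attain $\gamma_n$, and let $u$ be a unit vector. Place $qn$ members at $0$ and the rest at $u$, and take a pure equilibrium with decision $y$. Then
$$|y-(1-q)u|\le\Gamma .$$
If $|y|>1$, this gives $\Gamma>q\ge\gamma_n$. So assume $y\in B$.

The members at $0$ are silent, since their outputs do not depend on their weights. Move their preferences to $y$ and keep all weights fixed. The moved members now have loss $0$, and every other member faces the same problem as before. The weights therefore remain an equilibrium. The new mean is $qy+(1-q)u$, so
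$$(1-q)|u-y|\le\Gamma .$$
The triangle inequality gives $q\le\Gamma+\Gamma/(1-q)$, that is, $\Gamma\ge q(1-q)/(2-q)=\gamma_n$. ∎

### A.2 Proof of Proposition 5

Let $|g|\le M$ and $0<\delta<1/2$. Give everyone a cost function $k$ with trigger price $p>2(1+M)^2/\delta$. Place half the members at $1$ and half at $-1$. If there is no pure equilibrium, we are done. Otherwise take one, with decision $y$. Silence gives loss at most $(1+M)^2$ and $k(\lambda)\ge p\lambda$, so every $|x_i|<\delta/2$.

If $|y|\ge1/2$, we are done. Assume $0\le y<1/2$; the case of negative $y$ is symmetric. Move each member at $1$ to $r=y+\delta$. Put $\kappa=\delta/(1-y)\in(0,1)$, and give her the cost function
$$\tilde k(\lambda)=\kappa\,k(r\lambda)+\frac{(\lambda-\frac12)_+^2}{1-\lambda}.$$
An output $t$ now costs her at least $\kappa k(t)$, with equality at her old output.

Keep all outputs fixed. If she deviates to output $t$ and this shifts the decision by $\eta$, her loss changes by at least
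$$\eta^2-2\eta\delta+\kappa[k(t)-k(x_i)]\ \ge\ \kappa\big[\eta^2-2\eta(1-y)+k(t)-k(x_i)\big]\ \ge\ 0 .$$
The last inequality is her old equilibrium condition. The members at $-1$ are unaffected, so the outputs still form an equilibrium. The new mean is $(y+\delta-1)/2$, at distance at least $(1-\delta)/2$ from $y$. Take $\delta\le2\varepsilon$. ∎

## Appendix B. Proof of Theorem 2

### B.1 A Target Decision

Let $T(y)=\{z:\langle z,z-y\rangle\le0\}$, the closed ball with diameter $[0,y]$. Call a profile $z'$ a *$y$-variant* of $z\in B^n$ if:

- $z_i'=z_i$ whenever $z_i\ne0$ and $\langle z_i,z_i-y\rangle\ge0$;
- $z_i'\in T(y)$ for every other $i$.

**Lemma 7.** *For each $z\in B^n$ there is $y=F(z)\in B$ such that every $y$-variant $z'$ of $z$ has $|\bar z'-y|\le\gamma_n$. One may take $F(0)=0$. If the only nonzero entry of $z$ is $ru$, with $r>0$ and $|u|=1$, one may take $F(z)=(r-n\gamma_n)_+u$.*

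*Proof.* For $(y,t)\in B\times[0,1]^n$, put $P=\frac1n\sum_it_i(z_i-y)$. Then $y+P\in B$ by convexity. Define a continuous self-map of $B\times[0,1]^n$ as follows:

- Replace $y$ by $S(y+P)$, where $S(w)=(1-\gamma_n/|w|)_+w$ and $S(0)=0$.
- If $z_i\neq0$, replace $t_i$ by the projection of $t_i+\langle z_i,z_i-y\rangle$ onto $[0,1]$. If $z_i=0$, replace $t_i$ by $0$.

Brouwer's theorem gives a fixed point $(y,t)$. In the two special cases, the stated $y$ is a fixed point together with $t_i=\mathbf 1[z_i\ne0]$.

At any fixed point, $|P|\le\gamma_n$, and $P=\gamma_ny/|y|$ if $y\ne0$. Moreover, $t_i>0$ implies $z_i'=z_i$, and $t_i<1$ implies $z_i,z_i'\in T(y)$. Hence
$$\bar z'-y=P+\frac1n\sum_{i:\,t_i<1}(1-t_i)(z_i'-y).$$
Each summand lies in $T(y)-y$, the ball with center $-y/2$ and radius $|y|/2$. This settles the case $y=0$.

Otherwise, let $q$ be the fraction of members with $t_i<1$. Then
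$$|\bar z'-y|\le\Big|\gamma_n-\frac{q|y|}2\Big|+\frac{q|y|}2=\max\{\gamma_n,\ q|y|-\gamma_n\}.$$
Members with $t_i<1$ have $\langle z_i-y,y\rangle\le0$, so
$$\gamma_n=\langle P,y/|y|\rangle\le(1-q)(1-|y|).$$
Thus $q<1$ and $q|y|-\gamma_n\le q-\gamma_n/(1-q)$. This is at most $\gamma_n$ by the definition of $\gamma_n$. ∎

### B.2 Single Crossing

Write $r_i=|d_i|$, and $u_i=d_i/r_i$ when $r_i>0$. A member with $r_i=0$ always outputs $0$, and silence is her only best reply. Any other member chooses a *length* $a=|x_i|<r_i$ at cost $k_i(a/r_i)$. A nonzero output reveals $u_i$.

Suppose that raising her length from $a$ to $a'>a$ moves the decision along $u_i$, raising the coordinate $\langle y,u_i\rangle$ from $b$ to $b'>b$. When $r_i=r>a'$, her gain is
$$\Delta(r)=(r-b)^2-(r-b')^2-\int_a^{a'}\frac{k_i'(t/r)}r\,dt.\tag{2}$$
This is strictly increasing in $r$, because $k_i'$ is positive and nondecreasing. Call the two options *balanced at $h$* if $\Delta(h)=0$.

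### B.3 The Rule

Fix $\delta=1/N$ with $N\ge3$. A *claim* is a vector $\ell\in\{0,\delta,\dots,1\}^n$. It is *solo* if it has one positive entry and *joint* if it has at least two.

Each nonzero claim will have a *base length* $a_\ell>0$. The *base pattern* of $\ell$ has $|x_i|=a_\ell$ when $\ell_i>0$, and $x_i=0$ otherwise. From such outputs the rule can compute the profile $z$ with $z_i=\ell_iu_i$, where $z_i=0$ if $\ell_i=0$.

**Zero and solo claims.** Let
$$\phi_j=(j\delta-n\gamma_n)_++j\delta^2,\qquad 0\le j\le N.$$
These numbers increase strictly, and $\phi_j\le j\delta$ because $\delta\le1/3\le n\gamma_n$. The zero pattern yields the decision $0$. The base pattern of the solo claim $\ell_i=j\delta$ yields $\phi_ju_i$, which is within $\delta$ of $F(z)$.

Its base length $a_{i,j}$ is defined by $a_{i,0}=0$ and
$$k_i\Big(\frac{a_{i,j}}{j\delta}\Big)-k_i\Big(\frac{a_{i,j-1}}{j\delta}\Big)=(j\delta-\phi_{j-1})^2-(j\delta-\phi_j)^2 .$$
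The right side is positive and $k_i$ is unbounded. By induction there is a unique solution $a_{i,j}\in(a_{i,j-1},j\delta)$.

Call the options $j=0,\dots,N$ the *ladder* of member $i$. Steps $j-1$ and $j$ are balanced at $j\delta$. By (2), step $j$ is a best feasible step exactly when $j\delta\le r_i\le(j+1)\delta$.

**Joint claims.** Choose $a^*>0$ below all solo base lengths, with $k_i(a^*/\delta)\le\delta^2$ for all $i$. Then choose:

- for each nonzero claim, a nonempty open interval $I_\ell$;
- for each joint claim, also a base length $a_\ell$ and a nonempty open interval $J_\ell$, with $\sup J_\ell<a_\ell<\inf I_\ell$.

Choose all these points and intervals with pairwise disjoint closures contained in $(0,a^*)$. The base pattern of a joint claim yields $F(z)$.

**Tests.** A *test pattern* changes the length of one member $i$ in the base pattern of a nonzero claim $\ell$. Let $y$ be the base decision and $b=\langle y,u_i\rangle$. The rule can still compute both.

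*Upper test.* This is offered to every member except the sole speaker of a solo claim. Any length in $I_\ell$ yields $y+\eta u_i$. Choose $\eta\in(0,\delta]$ so that this option, evaluated at length $\inf I_\ell$, and the base option are balanced at
$$h_i=\max\{\ell_i,b\}+\delta .$$
Such an $\eta$ exists because the cost difference lies in $(0,\delta^2]$ and $h_i-b\ge\delta$.

*Lower test.* This is offered when $\ell$ is joint and $\ell_i>0$. Any length in $J_\ell$ yields $y-\eta u_i$. Choose $\eta>0$ so that this option, evaluated at length $\inf J_\ell$, and the base option are balanced at $\ell_i$. This requires $\eta^2+2\eta(\ell_i-b)$ to equal a given number in $(0,\delta^2]$. The positive root is at most $3$.

All decisions listed so far have norm at most $4$. Every unlisted output profile yields one fixed decision of norm $7$, which every member likes less than any listed decision.

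The rule is well defined. A listed pattern with at most one nonzero output is a ladder step. Any other listed pattern contains a length in $(0,a^*)$, and each such length identifies its claim.

### B.4 Equilibria

An unlisted profile is not an equilibrium. Some member has a nonzero output, and by falling silent she saves cost without worsening the decision. A test pattern is not an equilibrium either. The tested member can shorten her output within the open interval and keep the same decision.

Now consider a base pattern. In the zero pattern, the only listed deviations of a member are the steps of her ladder. The same holds for the speaker of a solo claim. Such a member has no profitable listed deviation exactly when
$$\ell_i\le r_i\le\ell_i+\delta.\tag{3}$$

For any other member, the remaining outputs identify the claim, so her only listed deviations are her own tests. Suppose $r_i>0$. By (2) and continuity, some length in $I_\ell$ is profitable exactly when $r_i>h_i$. When the lower test is offered, some length in $J_\ell$ is profitable exactly when $r_i<\ell_i$. So she has no profitable listed deviation exactly when
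$$\ell_i\le r_i\le\max\{\ell_i,\langle y,u_i\rangle\}+\delta.\tag{4}$$
Under (3) and (4), every member has total loss at most $5$. An unlisted deviation gives loss at least $36$.

**Existence.** Take $\ell_i=\delta\lfloor r_i/\delta\rfloor$. Its base pattern is feasible, since the base length is below every positive $\ell_i$. It satisfies (3) and (4), so it is an equilibrium.

**Accuracy.** Take any equilibrium, with claim $\ell$ and decision $y$. Put $y^0=F(z)$, so that $|y-y^0|\le\delta$. Define $z_i'=0$ if $r_i=0$, and otherwise
$$z_i'=\min\big\{r_i,\ \max\{\ell_i,\langle y^0,u_i\rangle\}\big\}\,u_i .$$
By (3) and (4), $|z_i'-d_i|\le2\delta$.

If $\ell_i>0$ and $\ell_i\ge\langle y^0,u_i\rangle$, then $z_i'=z_i$. Otherwise $z_i'=0$ or $|z_i'|\le\langle y^0,u_i\rangle$, so $z_i'\in T(y^0)$. Thus $z'$ is a $y^0$-variant of $z$, and Lemma 7 gives
$$|y-\bar d|\le\gamma_n+3\delta .$$

**Cost.** At a joint claim, the total cost is at most $n\delta^2$. At a solo claim, the speaker weakly prefers her step to silence, so her cost is at most $r_i^2-(r_i-\phi_j)^2\le2\phi_j$. If $n\ge6$, then $n\gamma_n\ge1$ and $\phi_j\le\delta$. Taking $\delta$ small proves the theorem. ∎

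## Appendix C. The Cube-Root Rule

Define
$$M_d(s)=G'(s)(d-G(s)),\qquad \omega(s)=\frac{s}{\sqrt{KG'(s)}},\qquad w(d,y)=\operatorname{sgn}(d)\sqrt{[d(d-y)]_+}.$$

**Lemma 8.** *Let $d\in[-1,1]$. Then $M_d$ is continuous and strictly decreasing. If $s\ge0$ and $y=G(s)<1$, then*
$$d-y\ \le\ w(d,y)\sqrt{1-y}\ \le\ d(1-y),\tag{5}$$
$$(y-\gamma)\sqrt{1-y}\ \le\ \omega(s)\ \le\ \gamma/\sqrt{1-y}.\tag{6}$$

*Proof.* The function $G$ is continuously differentiable with $G'\ge c_1$. For $s\ne0$ we have $|G''|=2c_2$ and $GG''\ge0$, so
$$M_d'=G''(d-G)-G'^2\le2c_2-c_1^2<0.222-0.474^2<0 .$$

If $0\le d\le y$, the middle term of (5) is $0$ and both inequalities hold. Otherwise $d-y$ and $d(1-y)$ have the same sign, and the middle term is their signed geometric mean. Since $d-y\le d(1-y)$, this proves (5).

For (6), put $\tau=\sqrt2-1$, so that $\gamma=\tau^2=1-2\tau$. Direct substitution gives
$$1-G(1)=G(1)-\gamma=\tau,\qquad G'(1)=\rho^3\tau,\qquad \frac{G''(1)}{G'(1)}=2-\rho^3,\qquad \omega(1)^2=\tau^3 .$$
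Consider
$$U(s)=s\cdot\frac s{G'(s)}\cdot(1-G(s))\quad\text{on }\{0<G<1\},$$
$$V(s)=\Big(\frac{G(s)-\gamma}s\Big)^2G'(s)(1-G(s))\quad\text{on }\{\gamma<G<1\}.$$
The factors $s$, $s/G'$, $1-G$, $G'$ and $(G-\gamma)/s=c_1+c_2s-\gamma/s$ are positive and concave where they are used. Hence $U$ and $V$ are log-concave. Also,
$$(\ln U)'(1)=2-(2-\rho^3)-\rho^3=0,$$
$$(\ln V)'(1)=2\rho^3-2+(2-\rho^3)-\rho^3=0 .$$
Both are therefore maximized at $s=1$. On their respective domains,
$$\omega^2(1-y)=\frac UK\le\tau^4=\gamma^2,\qquad \frac{(y-\gamma)^2(1-y)}{\omega^2}=KV\le1 .$$
The upper bound in (6) is trivial at $s=0$, and the lower bound is trivial for $y\le\gamma$. ∎

### C.1 Proof of Theorem 3

**Part 1.** A member with $d_i=0$ is silent. Any other member chooses $t=|v_i|$, which corresponds to the weight $\lambda_i=2t^3/(3Knp_i|d_i|)$. Then
$$\frac{\partial L_i}{\partial t}=\frac2{Kn|d_i|}\Big[\frac{t^2k_i'(\lambda_i)}{p_i}-Kd_iM_{d_i}(s)\Big].$$
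By Lemma 8, this is strictly increasing in $t$. Her loss is thus strictly convex in $t$, and remains so after averaging over the other members' bounded scores. She has a unique best reply, so every equilibrium is pure.

A pure profile is an equilibrium exactly when, for all $i$,
$$\frac{v_i^2k_i'(\lambda_i)}{p_i}=K[d_iM_{d_i}(s)]_+=KG'(s)[d_i(d_i-y)]_+ .\tag{7}$$
For $d_i\ne0$, the left side increases continuously and strictly from $0$ to $\infty$ over the feasible values of $|v_i|$. So (7) determines a continuous function $v_i(s)$. It is nonincreasing for either sign of $d_i$, by Lemma 8. Put $v_i(s)=0$ when $d_i=0$. The equation $s=\frac1n\sum_iv_i(s)$ then has exactly one solution. This last step is the replacement-function method of Cornes and Hartley [15].

**Part 2.** The rule is odd, so we may assume $s\ge0$. If $y\ge1$, then (7) allows no positive score, which forces $s\le0$, a contradiction. Hence $0\le y<1$ and
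$$G'(s)^2=c_1^2+4c_2y<1 .$$
Since $k_i'\ge p_i$, equation (7) gives $v_i^2\le2K$. Using (7) again,
$$\lambda_ik_i'(\lambda_i)=\frac2{3n}|v_i|\,G'(s)\,|d_i-y|\le\frac{4\sqrt{2K}}{3n}<\frac9n .$$
Convexity gives $k_i(\lambda_i)\le\lambda_ik_i'(\lambda_i)<9/n$. We also obtain $\lambda_i\le\bar\lambda_i$.

**Part 3.** Put $\sigma_i=\sqrt{p_i/k_i'(\lambda_i)}\in[1-\varepsilon_n,1]$. By (7), $v_i=\sigma_i\sqrt{KG'(s)}\,w(d_i,y)$. Averaging over members gives
$$\omega(s)=\frac1n\sum_i\sigma_iw(d_i,y).$$
By (5) and (6),
$$\frac1n\sum_i\sigma_i(d_i-y)\le\omega(s)\sqrt{1-y}\le\gamma,\qquad \frac1n\sum_i\sigma_id_i\ge\frac{\omega(s)}{\sqrt{1-y}}\ge y-\gamma .$$
Since $d_i-y\le1$, the first inequality gives $\bar d-y\le\gamma+\varepsilon_n$. Since $d_i\ge-1$, the second gives $y-\bar d\le\gamma+\varepsilon_n$. ∎

### C.2 Proof of Proposition 4

For fixed $n$, preference losses are bounded, so weights near $1$ are strictly dominated by silence. We may therefore restrict weights to a compact interval. A Bayesian game with finitely many players, independent types, compact metric type and action spaces, and continuous payoffs has a mixed equilibrium [16]. This proves existence.

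By strict convexity, every equilibrium is almost surely pure and satisfies
$$v_i^2k'(\lambda_i)/p=K\big[d_i\,\mathbb E(M_{d_i}(s)\mid d_i)\big]_+,\tag{8}$$
where $k$ is the common cost function and $p=k'(0)$. All estimates below are uniform over members, distributions and equilibria.

Let $s_0=\mathbb Es$ and $y_0=G(s_0)$. By symmetry, assume $s_0\ge0$. The scores are independent and bounded by $(\frac32Knp)^{1/3}$. For $\xi=s-s_0$, Hoeffding's inequality therefore gives
$$\mathbb E(|\xi|+|\xi|^3\mid d_i)=O(n^{-1/6}).$$
Since $|M_d'(s)|=O(1+s^2)$,
$$\mathbb E(M_{d_i}(s)\mid d_i)=M_{d_i}(s_0)+O\big((1+s_0^2)n^{-1/6}\big).\tag{9}$$

If $y_0\ge2$, then $M_d(s_0)\le-G'(s_0)y_0/2\le-c(1+s_0^2)$ for an absolute constant $c>0$. For large $n$, (8) and (9) then allow no positive score, contradicting $s_0>0$. Thus $y_0<2$.

Now (8) and (9) give $v_i=O(1)$ and $\lambda_i=O(1/n)$. Hence $k'(\lambda_i)=p+o(1)$ and
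$$v_i=\sqrt{KG'(s_0)}\,w(d_i,y_0)+o(1).$$
Taking expectations and averaging,
$$\omega(s_0)=\frac1n\sum_i\mathbb E\,w(d_i,y_0)+o(1).\tag{10}$$

Suppose $y_0>15/16$. Then $w(d,y_0)\le1/4$ for all $d$. Also $s_0>1$ and $\omega$ is increasing, so $\omega(s_0)\ge\tau^{3/2}>0.26$. This contradicts (10) for large $n$. Hence $y_0\le15/16$, and (5), (6) and (10) yield
$$|\mathbb E\bar d-y_0|\le\gamma+o(1).$$
Finally, the preferences are bounded and independent, and so are the scores. Thus $\bar d-\mathbb E\bar d$ and $y-y_0$ tend to $0$ in mean square. ∎

## Appendix D. Proof of Theorem 6

Parts 1, 2 and 3 follow from (1) together with Theorems 1, 2 and 3, respectively.

For part 4, let $u$ be a unit vector. With two members at $u$ and $0$, averaging has an equilibrium decision $y=\lambda u/2$ for some $\lambda<1$. Moving the second member to $y$ preserves the equilibrium, as in Appendix A.1. The error is then $|u-y|/2>1/4$.

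Now suppose $np_i\ge2$ for all $i$, and place every member at $u$. If the others are silent, the weight $\lambda$ gives member $i$ the loss
$$(1-\lambda/n)^2+k_i(\lambda)\ge1-2\lambda/n+p_i\lambda\ge1 .$$
Universal silence is therefore an equilibrium, with error $1$. The conditions on $C$ follow from (1). ∎

## References

[1] K. Chen, J. Huang and Y. Luo. Generative AI as digital representatives in collective decision-making: A game-theoretical approach. arXiv:2512.12582, 2025.

[2] F. Castro, J. Gao and S. Martin. Human-AI interactions and societal pitfalls. arXiv:2309.10448, 2023.

[3] R. Renault and A. Trannoy. Assessing the extent of strategic manipulation: The average vote example. *SERIEs* 2, 2011.

[4] J. J. Li, Y. Wu, Y. Zhu, J.-Y. Cai and X. Zhu. Pure Nash equilibria under the affine mechanism: A potential game of exaggeration. arXiv:2606.29010, 2026.

[5] I. Caragiannis, G. Christodoulou and N. Protopapas. Truthful aggregation of budget proposals with proportionality guarantees. arXiv:2203.09971, 2022.

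[6] E. Maskin. Nash equilibrium and welfare optimality. *Review of Economic Studies* 66, 1999.

[7] N. Kartik and O. Tercieux. Implementation with evidence. *Theoretical Economics* 7, 2012.

[8] S. Banerjee, Y.-C. Chen and Y. Sun. Direct implementation with evidence. arXiv:2105.12298, 2021.

[9] J. Moore and R. Repullo. Nash implementation: A full characterization. *Econometrica* 58, 1990.

[10] M. O. Jackson. Implementation in undominated strategies: A look at bounded mechanisms. *Review of Economic Studies* 59, 1992.

[11] M. Spence. Job market signaling. *Quarterly Journal of Economics* 87, 1973.

[12] M. J. Osborne, J. S. Rosenthal and M. A. Turner. Meetings with costly participation. *American Economic Review* 90, 2000.

[13] S. P. Lalley and E. G. Weyl. Nash equilibria for quadratic voting. arXiv:1409.0264, 2014.

[14] V. Buterin, Z. Hitzig and E. G. Weyl. A flexible design for funding public goods. arXiv:1809.06421, 2018.

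[15] R. Cornes and R. Hartley. Aggregative public good games. *Journal of Public Economic Theory* 9, 2007.

[16] P. R. Milgrom and R. J. Weber. Distributional strategies for games with incomplete information. *Mathematics of Operations Research* 10, 1985.
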